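# WHAT SAMPLES CAN SEE: A SHARP DIMENSION LAW FOR BLACK-BOX PRIVACY OF DP–SGD GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples from a generator trained with Differentially Private Stochastic Gradient Descent (DP–SGD) often reveal far less about membership than the privacy accountant allows. Existing explanations need a linear generator, regular training dynamics or a restricted attacker. We prove a law that needs none of these. Suppose the release carries $I$ nats of information about the training noise. Then one random subspace, of expected dimension at most $I$, controls the optimal attack on every record through the projection of that record's gradient path. Poisson subsampling adds one such subspace per step. On average over records, the squared advantage is therefore governed by the top $I$ eigenvalues of the loss path kernel, whereas the accountant pays for the whole spectrum. At a constant privacy level, this is tight up to absolute constants for every fixed kernel. For full-batch training with Gaussian privacy parameter $\mu$ and effective dimension $d$, the largest possible average advantage is asymptotically $\Phi(\mu-\sqrt{2\log(d/I)})$. The law also yields amplification for unlimited samples from nonlinear generators with a wide latent layer.

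## 1 INTRODUCTION

A generator trained with DP–SGD (Abadi et al., 2016) is usually deployed by publishing its samples and hiding its weights. Its privacy guarantee, however, is computed for an attacker who sees every noisy gradient. Audits that use only the samples often find little leakage (Annamalai et al., 2024). Either those attacks are weak, or the samples really contain less evidence of membership.

Ge et al. (2026) argued for the second explanation. They proposed that black-box leakage decreases with an effective dimension of the *loss path kernel*, and conjectured that the effect extends beyond DP–SGD. Their analysis covers a fixed scalar score of each sample and relies on smoothness, kernel isotropy and Gaussian approximation. It leaves the main question open. What can the best attack learn from the full synthetic dataset, when the network is arbitrary and training may be unstable?

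We answer this question without comparing the weights of neighboring runs. To detect a record, an attacker must learn about the training noise along that record's gradients. A release with $I$ nats of information about the noise can resolve only about $I$ directions. When the gradients of different records spread over many more directions, most records remain hidden. The difficulty is that the gradients depend on the noise, so the relevant directions are not known until training ends.

Our contributions are the following.

- **A dimension law.** For every loss, architecture and sampler, the optimal attack on each record is bounded through a projection of its gradients onto $I$ dimensions. The same projection serves all records (Theorems 1 and 2). The result covers Poisson subsampling and all adaptive Gaussian mechanisms.
- **Bounds for many samples.** If the generator is within $\kappa$ nats of a reference model, then $m$ samples have $I\le m\kappa$. For a class of nonlinear generators with latent dimension $d$, the average advantage is $\delta+\tilde O(d^{-1/2})$ even with unlimited samples (Theorem 3).
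- **A record-by-record converse.** For every fixed kernel, each leakage profile allowed by the law is attained up to an absolute constant (Theorem 4).
- **An exact threshold.** Protection of a typical record persists up to $\mu=\sqrt{2\log(d/I)}$, and we determine the limiting advantage across this threshold (Theorem 5).

These guarantees depend on the record. Theorem 4 shows that a uniform improvement of the worst-case budget by a vanishing factor is impossible at this generality.

## 2 RELATED WORK

### 2.1 DP Generative Models

Lin et al. (2021) derive privacy of GAN samples from generalization assumptions. Pierquin et al. (2025; 2026) prove amplification for linear generators with output perturbation. Their second paper allows unlimited samples when the parameter norm is bounded, and reports experiments suggesting a similar effect for nonlinear models trained by DP–SGD. We use their reduction to a Gram matrix in Theorem 3.

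Min & Shen (2026) determine the optimal attack on a full synthetic release as the dataset grows. They assume a fixed parameter dimension, a smooth loss and inactive clipping. Pierquin et al. and Min & Shen obtain worst-case guarantees within their models, which our results do not imply. Our bounds hold at every finite size and place no condition on the dynamics.

### 2.2 Path Kernels and Individual Privacy

Chen et al. (2023) introduced the loss path kernel to study generalization. Ge et al. (2026) evaluate it on latent probes to measure stability. We evaluate it on records, using clipped gradients. In full-batch training it is then the predictable covariation of the records' log-likelihood ratios.

Individual accounting (Feldman & Zrnic, 2021; Thudi et al., 2024) benefits from small gradient norms. Our bounds benefit from the spread of gradient directions, even when every gradient is clipped.

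### 2.3 Information and Transport Tools

The closest technical result is due to Barnes & Özgür (2021). For a sub-Gaussian score, they bound the trace of the Fisher information after a channel by a multiple of the mutual information. This is an infinitesimal, top-eigenvalue counterpart of our full-batch bound. Related inequalities for finite perturbations use bounded likelihood ratios (Braverman et al., 2016) or orthogonal sub-Gaussian density perturbations (Acharya et al., 2020). The likelihood ratios of DP–SGD generally satisfy neither condition.

Our coupling is the sequential transport of Talagrand (1996), a discrete analogue of the drift of Föllmer (1985). Our spectral splitting uses stopped eigenspaces in the manner of Cuculescu (1971). Related splittings occur in noncommutative martingale interpolation (Randrianantoanina, 2023).

## 3 PRELIMINARIES

### 3.1 The Loss Path Kernel and Its Spectrum

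Let $g_t(x)\in\mathbb R^p$ be the clipped gradient of record $x$ at step $t\le T$. With clipping threshold $C$ and noise multiplier $\sigma$, put

$$u_t^x=\frac{g_t(x)}{\sigma C},\qquad u^x=(u_1^x,\dots,u_T^x)\in\mathbb R^{pT},\qquad \mu=\frac{\sqrt T}{\sigma}.$$

The loss path kernel is $K(x,x')=\langle u^x,u^{x'}\rangle$. For a distribution $\rho$ on records, define

$$\Sigma_\rho=\mathbb E_{x\sim\rho}\,u^x(u^x)^\top,\qquad \Sigma_{t,\rho}=\mathbb E_{x\sim\rho}\,u_t^x(u_t^x)^\top .$$

The matrix $\Sigma_\rho$ has the same nonzero eigenvalues as the integral operator of $K$ on $L^2(\rho)$. These objects depend on the run. For a random positive semidefinite matrix $\Sigma$ and $b\ge0$, set

$$\Psi(\Sigma;b)=\inf_{\theta>0}\big\{\theta b+\mathbb E\operatorname{tr}(\Sigma-\theta)_+\big\},\tag{1}$$

where $\operatorname{tr}(\Sigma-\theta)_+=\sum_j(\lambda_j-\theta)_+$ and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. For deterministic $\Sigma$ and integer $b$, this is the sum of the $b$ largest eigenvalues.

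### 3.2 $f$-Differential Privacy

The tradeoff function $\mathsf T(P,Q)(\alpha)$ is the smallest type-II error of a test of $P$ against $Q$ with type-I error at most $\alpha$. A mechanism is $\mu$-GDP if its neighboring laws are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

We use two facts from Dong et al. (2022). An adaptive composition of $T$ Gaussian mechanisms with noise multiplier $\sigma$ is $(\sqrt T/\sigma)$-GDP. Also, $\mu$-GDP implies $(\varepsilon,\Phi(\mu/2-\varepsilon/\mu))$-DP for every $\varepsilon\ge0$, where $\Phi$ is the standard normal distribution function.

### 3.3 Differentially Private Stochastic Gradient Descent

Each record joins the batch $\mathcal B_t$ independently with probability $q$. The algorithm computes

$$\tilde g_t=\sum_{y\in\mathcal B_t}g_t(y)+\mathcal N(0,\sigma^2C^2\,\mathrm{Id})$$

and updates the weights. We allow any update rule based on these noisy sums. We also allow $g_t(y)$ to be any measurable function of $y$, the earlier noisy sums and auxiliary randomness, with $|g_t(y)|\le C$.

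## 4 THE DIMENSION LAW

### 4.1 Problem Definition and Assumptions

Fix a dataset $D$ of size $n$ and a set $\mathcal X$ of candidate records. For $x\in\mathcal X$, the attacker tests $D$ against $D\cup\{x\}$. Let $R$ contain the initialization, the batch memberships of the records of $D$, and all auxiliary training randomness. Under both hypotheses define

$$\xi_t=\frac1{\sigma C}\Big(\tilde g_t-\sum_{y\in\mathcal B_t\cap D}g_t(y)\Big),\qquad \mathcal F_t=\sigma(R,\xi_1,\dots,\xi_t).$$

The vector $u_t^x$ is $\mathcal F_{t-1}$-measurable and $|u_t^x|\le1/\sigma$. Under $D$, the $\xi_t$ are independent standard Gaussians, independent of $R$. Under $D\cup\{x\}$, the transcript $(R,\xi)$ has relative density

$$L_x=\prod_{t=1}^T\Lambda(u_t^x,\xi_t),\qquad \Lambda(u,y)=1-q+q\,e^{\langle u,y\rangle-|u|^2/2}.\tag{2}$$

Theorems 1 and 2 use only this structure. They therefore apply to every adaptive sequence of Gaussian measurements. When $q=1$ they also apply to the removal of a member of $D$, with $-u^x$ in place of $u^x$.

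The *release* $Y$ is drawn from $(R,\xi)$ by any Markov kernel that does not depend on $x$ or on the hypothesis. The main example is a set of samples from the trained generator. We give the attacker $R$ as well. Let $P$ and $Q_x$ be the laws of $(R,Y)$ under the two hypotheses, and define

$$\mathrm{Adv}(x)=d_{\rm TV}(P,Q_x),\qquad I=I(\xi;Y\mid R).$$

All spaces of random variables are standard Borel. The information $I$ and all unmarked expectations refer to the run on $D$. A *random subspace* $S$ may depend on that whole run and on independent randomness. We write $\Pi_S$ for the orthogonal projection onto it.

**Assumption 1** (Accountant and finite information). *We have $I<\infty$ and $\mathbb E(L_x-e^\varepsilon)_+\le\delta$ for every $x$.*

The second condition is what a standard $(\varepsilon,\delta)$ accountant for the transcript certifies. Any point of its privacy curve may be used.

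### 4.2 Decoupling the Release from the Training Noise

We first construct a nearby copy of the noise about which the release says nothing.

**Proposition 1** (Causal decoupling). *Let $\mathcal G_t=\mathcal F_t\vee\sigma(Y)$. There are $\mathcal G_t$-measurable vectors $\zeta_t\sim\mathcal N(0,\mathrm{Id})$, with $\zeta_t$ independent of $\mathcal G_{t-1}$, such that $V_t=\xi_t-\zeta_t$ satisfies $\sum_t\mathbb E|V_t|^2\le2I$.*

We never retrain with $\zeta$. The gradients remain those of the actual run, and only the noise inside the likelihood ratio is replaced. This is why no stability assumption is needed.

### 4.3 Spectral Control Along the Path

For $q=1$, the replacement changes $\log L_x$ by

$$a_x=\sum_{t=1}^T\langle u_t^x,V_t\rangle .$$

We would like to treat large and small eigenvalues of the kernel separately. Its final eigenvectors depend on the noise, so projecting onto them would destroy the martingale structure. The next lemma makes the split online, with the same bounds as a split made in hindsight.

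**Lemma 1** (Online spectral splitting). *Let $U_1,\dots,U_T$ be linear maps from $\mathbb R^p$ to a finite-dimensional Hilbert space, and let $\theta>0$. There is a decomposition $U_t=A_t+B_t$, with $A_t$ a Borel function of $U_1,\dots,U_t$, such that*

$$\sum_tA_tA_t^*\preceq\theta\,\mathrm{Id},\qquad \sum_t\|B_t\|_{\rm HS}^2\le\operatorname{tr}\Big(\sum_tU_tU_t^*-\theta\Big)_+ .$$

**Proposition 2** (One subspace for all records). *There is a random subspace $S\subseteq\mathbb R^{pT}$ with $\mathbb E\dim S\le I$ such that $\mathbb Ea_x^2\le6\,\mathbb E|\Pi_Su^x|^2$ for every $x\in\mathcal X$.*

*Proof Sketch.* Fix $\rho$ and split the gradients by Lemma 1. The first part is controlled by the size of $V$. The second is a difference of two martingales, one for each filtration. Together they give $\mathbb E_\rho\mathbb Ea_x^2\le6\Psi(\Sigma_\rho;I)$. Minimax duality over $\rho$ produces $S$. Complete proofs of all results are in Appendix A. $\square$

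### 4.4 From Path Geometry to Optimal Tests

**Theorem 1** (Dimension law, full batch). *Let $q=1$. Under Assumption 1, there is a random subspace $S\subseteq\mathbb R^{pT}$ with $\mathbb E\dim S\le I$ for which the following holds. With $\nu(x)^2=6\,\mathbb E|\Pi_Su^x|^2$, every $x\in\mathcal X$ and $\alpha\in[0,1]$ satisfy*

$$\mathsf T(P,Q_x)(\alpha)\ge1-\delta-\big(\sqrt\alpha+e^{\varepsilon/2}\nu(x)\big)^2,$$

$$\mathrm{Adv}(x)\le\min\big\{\delta+e^{\varepsilon/2}\nu(x),\ e^{\mu^2/2}\nu(x)\big\}.$$

**Theorem 2** (Dimension law, Poisson subsampling). *Let $q\in(0,1]$ and $r=(1-q)(e^{1/\sigma^2}-1)$. Under Assumption 1, there are random subspaces $S\subseteq\mathbb R^{pT}$ and $S_1,\dots,S_T\subseteq\mathbb R^p$, each of expected dimension at most $I$, such that for every $x\in\mathcal X$,*

$$\big(\mathrm{Adv}(x)-\delta\big)_+^2\le22\,e^\varepsilon q^2\Big(\mathbb E|\Pi_Su^x|^2+r\sum_{t=1}^T\mathbb E|\Pi_{S_t}u_t^x|^2\Big).$$

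*Proof Sketch.* Evaluate (2) at $\zeta$ instead of $\xi$. The result has conditional mean one given $(R,Y)$, so it gives every test zero advantage. For $q=1$ its logarithm differs from $\log L_x$ by $a_x$. Subsampling adds a convex remainder, which we control step by step. $\square$

**Corollary 1** (Spectrum and effective dimension). *For every distribution $\rho$ on $\mathcal X$,*

$$\mathbb E_\rho(\mathrm{Adv}-\delta)_+^2\le22\,e^\varepsilon q^2\Big(\Psi(\Sigma_\rho;I)+r\sum_t\Psi(\Sigma_{t,\rho};I)\Big).\tag{3}$$

*Suppose that, outside an event of probability $\omega$, we have $\lambda_1(\Sigma_\rho)\le\mu^2/d_{\rm path}$ and $\lambda_1(\Sigma_{t,\rho})\le1/(\sigma^2d_{\rm step})$ for all $t$. Then*

$$\mathbb E_\rho(\mathrm{Adv}-\delta)_+^2\le22\,e^\varepsilon\,\frac{q^2T}{\sigma^2}\Big(\frac I{d_{\rm path}}+\frac{rI}{d_{\rm step}}+(1+r)\omega\Big).\tag{4}$$

For $\sigma\ge1$, the factor $q^2T/\sigma^2$ is the usual white-box scale of DP–SGD. At constant $\varepsilon$, black-box release thus gains the ratio of information to effective dimension, on top of amplification by subsampling. Bound (3) also tolerates a few large eigenvalues, since each costs only its own size.

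The average over $\rho$ is the one measured by a membership game with a randomly drawn target. The theorems also limit how many records can be exposed. For example, let $q=1$ and take any collection of records whose gradient paths are almost surely orthogonal. Then $\sum_x|\Pi_Su^x|^2\le\mu^2\dim S$, so at most $6e^\varepsilon\mu^2I/\tau^2$ of them have advantage above $\delta+\tau$.

### 4.5 Multiple and Unlimited Releases

Let $p_w$ be the law of one generated sample, with its latent input hidden.

**Proposition 3** (Information in $m$ samples). *Let $Y$ consist of $m$ conditionally independent samples from $p_{w_T}$. For any reference law $p_{\rm ref}$, which may depend on $R$,*

$$I\le m\kappa,\qquad \kappa=\mathbb E\,\mathrm{KL}(p_{w_T}\|p_{\rm ref}).$$

The reference may be the population law, a public pretrained model or the model trained without noise. Since latent inputs are hidden, only output laws are compared. Two runs may have unrelated weights and still give a small $\kappa$. By (4), amplification lasts while $m\kappa$ is small compared with the effective dimension.

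For a wide latent layer, both the information and the effective dimension can be bounded from the architecture. Consider

$$f_w(z)=h_v(Wz),\qquad w=(W,v)\in\mathbb R^{k\times d}\times\mathbb R^{p_0},\qquad k\le d,$$

where $h_v$ is an arbitrary network and samples use $z\sim\mathcal N(0,\mathrm{Id}_d)$. Each record $x$ includes a nonzero code $z_x\in\mathbb R^d$, as in regression or in training a decoder on fixed codes. Its loss is arbitrary, except that it depends on $W$ only through $Wz_x$. Training uses $w_t=w_{t-1}-\eta\tilde g_t$.

**Theorem 3** (Unlimited samples). *Suppose $\mathbb E_\rho[z_xz_x^\top/|z_x|^2]\preceq(\gamma/d)\,\mathrm{Id}$. Suppose that at every step the $v$-block of $g_t(x)$ has mean squared norm at most $\beta C^2$, averaged over $\rho$ and the run. Let $(\varepsilon,\delta)$ be the accountant's guarantee when the last step is charged at noise multiplier $\sigma/\sqrt2$. Then, for any number of samples,*

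$$\mathbb E_\rho(\mathrm{Adv}-\delta)_+^2\le44\,e^{\varepsilon+2/\sigma^2}\,\frac{q^2(T+1)}{\sigma^2}\Big(\frac{\gamma(k^2+p_0)\log(1+M)}{2d}+\beta\Big),$$

*where $M=6\big(\mathbb E|w_0|^2/(\eta\sigma C)^2+T^2n^2/\sigma^2+Tp\big)$ and $p=kd+p_0$.*

If the network $h$ is frozen, then $p_0=\beta=0$. With $k$, $\gamma$ and the privacy parameters fixed, the average advantage is $\delta+\tilde O(d^{-1/2})$. This is the dependence on dimension proposed by Ge et al. (2026), here against every attack and without a limit on the number of samples. The size of the weights enters only through a logarithm.

## 5 MATCHING LOWER BOUNDS

**Every profile is attained.** Take arbitrary vectors $u^x\in\mathbb R^p$ with $|u^x|\le1$. They are the gradient paths of the loss $\langle w,u^x\rangle$ when $T=q=\sigma=C=1$. Take $D=\emptyset$ and $w=-\tilde g_1$. Theorem 1 gives $\mathrm{Adv}(x)^2\le17\,\mathbb E|\Pi_Su^x|^2$ for some $S$ with $\mathbb E\dim S\le I$. The converse also holds.

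**Theorem 4** (Record-by-record converse). *In this setting, for every random subspace $S$ and every $m\ge1$, there is a Gaussian generator whose $m$ samples satisfy $I\le m\kappa=\mathbb E\dim S$ and*

$$\mathrm{Adv}(x)^2\ge\tfrac1{11}\,\mathbb E|\Pi_Su^x|^2\qquad\text{for every }x.$$

*Consequently, for every $\rho$ and $b>0$,*

$$\tfrac1{11}\Psi(\Sigma_\rho;b)\le\sup_{Y:\,I\le b}\mathbb E_\rho\mathrm{Adv}^2\le17\,\Psi(\Sigma_\rho;b).$$

If $S$ is the line through a unit gradient, one sample with $I\le1$ gives that record advantage at least $0.3$, whatever the dimension. So the dependence on the record is necessary.

The theorem also identifies the correct effective dimension. If $u^x=\pm u$ with equal probability and $|u|=1$, the diagonal-to-off-diagonal ratio $\mathbb EK(x,x)/\mathbb EK(x,x')$ is infinite. Yet one sample can give every record advantage $0.3$. For the kernel on records, one must use eigenvalues instead of this ratio.

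**The exact threshold.** Let $\mathcal A(\mu,d,b)$ be the supremum of $\mathbb E_\rho\mathrm{Adv}$ over all full-batch training procedures with $\sqrt T/\sigma=\mu$, all $\rho$ with $\lambda_1(\Sigma_\rho)\le\mu^2/d$ almost surely, and all releases with $I\le b$.

**Theorem 5** (Sharp threshold). *If $d$ is a positive integer, $d/b\to\infty$ and $\mu-\sqrt{2\log(d/b)}\to c\in\mathbb R$, then*

$$\mathcal A(\mu,d,b)\longrightarrow\Phi(c).$$

The white-box bound $2\Phi(\mu/2)-1$ tends to one throughout this window. Black-box protection can thus survive after the accountant's guarantee has become uninformative.

**The role of the mechanism.** The last two examples mark the limits of the law.

**Proposition 4.** *(a) Bound (3) is false without the terms $\Psi(\Sigma_{t,\rho};I)$, for any absolute constant.*

*(b) For every $k$ there are a $(\log3)$-DP mechanism with a $k$-bit output and $2^k-1$ candidates with the following properties. Their likelihood ratios are uncorrelated and have equal variance, and every candidate has advantage $1/4$.*

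So the extension conjectured by Ge et al. (2026) holds, in the form of our law, for all adaptive Gaussian mechanisms. Its direct analogue for general DP mechanisms, with the covariance of likelihood ratios as the kernel, is false.

## 6 CONCLUSION

A release with $I$ nats of information about the training noise acts, for membership inference, at most like an $I$-dimensional view of the gradients. This holds for arbitrary training dynamics and optimal attacks, and it cannot be improved for any fixed kernel beyond constants. It reduces the study of black-box leakage for typical records to two quantities: the spectrum of the clipped gradients, and the variability of the generated distribution across training runs.

## A PROOFS OF MAIN RESULTS

Throughout, $G$ is a standard Gaussian vector and $\|\cdot\|_2$ is the $L^2$ norm under the run on $D$. We use three standard results.

- **Transport** (Talagrand, 1996). The monotone coupling of a law $\nu$ on $\mathbb R$ with $\mathcal N(0,1)$ has mean squared displacement at most $2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.
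- **Gaussian Poincaré inequality.** $\operatorname{Var}f(G)\le\mathbb E|\nabla f(G)|^2$ for Lipschitz $f$.
- **Minimax** (Sion, 1958). For a separately affine and separately continuous function on two convex sets, one of them compact, the supremum and infimum may be exchanged.

### A.1 Proof of Proposition 1

List the scalar coordinates of $\xi$ in time order as $\xi^{(1)},\dots,\xi^{(pT)}$. Let $\nu_j$ be the conditional law of $\xi^{(j)}$ given $(R,Y,\xi^{(<j)})$. Without $Y$, that law is $\mathcal N(0,1)$. The chain rule gives

$$I=\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|\mathcal N(0,1)).$$

Since $I<\infty$, each $\nu_j$ almost surely has a continuous distribution function $F_j$. Put $\zeta^{(j)}=\Phi^{-1}(F_j(\xi^{(j)}))$. This variable is a function of $(R,Y,\xi^{(\le j)})$. It is standard normal and independent of $(R,Y,\xi^{(<j)})$.

The transport inequality gives $\mathbb E(\xi^{(j)}-\zeta^{(j)})^2\le2\,\mathbb E\,\mathrm{KL}(\nu_j\|\mathcal N(0,1))$. Sum over $j$ and group the coordinates by step. $\square$

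### A.2 Proof of Lemma 1

Put $U(s)=U_t$ for $s\in(t-1,t]$ and $\mathcal K(s)=\int_0^sU(s')U(s')^*\,ds'$. Let $H_0$ be the whole space and $s_0=0$.

Given $H_{j-1}$, let $s_j$ be the first time in $[s_{j-1},T]$ at which the compression of $\mathcal K(s)$ to $H_{j-1}$ has largest eigenvalue $\theta$. Let $E_j\subseteq H_{j-1}$ be the corresponding eigenspace, and put $H_j=H_{j-1}\ominus E_j$. The dimension drops at each stage, so after some number $J\ge0$ of stages there is no further such time. Set $s_{J+1}=T$ and $E_{J+1}=H_J$. By continuity, the compression of $\mathcal K(T)$ to $H_J$ is at most $\theta$.

Let $\Pi_j$ project onto $E_j$, and define

$$A(s)=\sum_{j\le J+1}\mathbf 1\{s\le s_j\}\,\Pi_jU(s),\qquad B(s)=\sum_{j\le J}\mathbf 1\{s>s_j\}\,\Pi_jU(s).$$

Then $A(s)+B(s)=U(s)$. The map $B(s)$, and hence $A(s)$, depends only on $U$ up to time $s$. For $i\le j$,

$$\Pi_i\Big(\int_0^TAA^*\Big)\Pi_j=\Pi_i\,\mathcal K(s_i)\,\Pi_j .$$

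If $i\le J$, the right side equals $\theta\,\Pi_i\Pi_j$, because $E_j\subseteq H_{i-1}$ and $E_i$ is an eigenspace of the compression to $H_{i-1}$. The remaining block $i=j=J+1$ is at most $\theta$. So $\int AA^*$ is block diagonal and at most $\theta\,\mathrm{Id}$. Moreover,

$$\int_0^T\|B\|_{\rm HS}^2=\sum_{j\le J}\operatorname{tr}\Pi_j\big(\mathcal K(T)-\mathcal K(s_j)\big)=\operatorname{tr}\Big[\Big(\sum_{j\le J}\Pi_j\Big)(\mathcal K(T)-\theta)\Big]\le\operatorname{tr}(\mathcal K(T)-\theta)_+ .$$

Finally set $A_t=\int_{t-1}^tA$ and $B_t=\int_{t-1}^tB$. Jensen's inequality gives $A_tA_t^*\preceq\int_{t-1}^tAA^*$ and $\|B_t\|^2_{\rm HS}\le\int_{t-1}^t\|B\|_{\rm HS}^2$. The construction uses only hitting times and spectral projections, so it is Borel. $\square$

### A.3 Proof of Proposition 2

**Lemma 2** (From averages to subspaces). *For finitely many indices $i$, let $(v_i^x)_{x\in\mathcal X}$ be uniformly bounded random vectors in $\mathbb R^{N_i}$, and put $\Sigma^i_\rho=\mathbb E_\rho v_i^x(v_i^x)^\top$.*

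*(a) $\Psi(\Sigma^i_\rho;b)$ is the maximum of $\mathbb E_\rho\mathbb E|\Pi_Sv_i^x|^2$ over random subspaces with $\mathbb E\dim S\le b$.*

*(b) Suppose $c:\mathcal X\to\mathbb R$ satisfies $\mathbb E_\rho c\le\sum_i\Psi(\Sigma^i_\rho;b)$ for every finitely supported $\rho$. Then there are $S_i$ with $\mathbb E\dim S_i\le b$ such that $c(x)\le\sum_i\mathbb E|\Pi_{S_i}v_i^x|^2$ for all $x$.*

*Proof.* The random symmetric matrices $\Gamma$ with $0\preceq\Gamma\preceq\mathrm{Id}$ form a convex, weakly compact subset of $L^2$. Over this set, $\mathbb E\operatorname{tr}(\Sigma-\theta)_+=\max_\Gamma\mathbb E\operatorname{tr}\Gamma(\Sigma-\theta)$. Exchanging the maximum with the infimum in (1) gives

$$\Psi(\Sigma;b)=\max\{\mathbb E\operatorname{tr}\Gamma\Sigma:\ 0\preceq\Gamma\preceq\mathrm{Id},\ \mathbb E\operatorname{tr}\Gamma\le b\}.\tag{5}$$

Given a feasible $\Gamma$, let $S$ be the span of its eigenvectors whose eigenvalues exceed an independent uniform variable on $[0,1]$. Averaging $\Pi_S$ over that variable gives $\Gamma$. So $\Gamma$ may be replaced by a projection. Conversely, every $S$ satisfies $\operatorname{tr}\Pi_S\Sigma\le\theta\dim S+\operatorname{tr}(\Sigma-\theta)_+$. This proves (a).

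For (b), fix a finite $F\subseteq\mathcal X$. By (5) and minimax over distributions on $F$,

$$\max_{(\Gamma_i)}\min_{x\in F}\Big\{\sum_i\mathbb E\langle v_i^x,\Gamma_iv_i^x\rangle-c(x)\Big\}=\min_\rho\Big\{\sum_i\Psi(\Sigma^i_\rho;b)-\mathbb E_\rho c\Big\}\ge0 .$$

Each $x$ imposes a weakly closed constraint on the compact feasible set, and any finitely many constraints can be met. Hence all can be met. Replace each $\Gamma_i$ by a projection as above. $\square$

Now fix a finitely supported $\rho$ and $\theta>0$. Define $U_t:\mathbb R^p\to L^2(\rho)$ by $(U_ty)(x)=\langle u_t^x,y\rangle$. Then $\sum_tU_tU_t^*$ and $\Sigma_\rho$ have the same nonzero eigenvalues. Lemma 1 gives $\mathcal F_{t-1}$-measurable $A_t,B_t$. As an element of $L^2(\rho)$,

$$a=\sum_tA_tV_t+\sum_tB_t\xi_t-\sum_tB_t\zeta_t .$$

The first sum has mean squared norm at most $\theta\sum_t\mathbb E|V_t|^2\le2\theta I$. The second is a martingale for $(\mathcal F_t)$, and the third is a martingale for $(\mathcal G_t)$. Each has mean squared norm $\mathbb E\sum_t\|B_t\|^2_{\rm HS}$, which is at most $\Delta:=\mathbb E\operatorname{tr}(\Sigma_\rho-\theta)_+$. Therefore

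$$\mathbb E_\rho\mathbb Ea_x^2\le\big(\sqrt{2\theta I}+2\sqrt\Delta\big)^2\le6(\theta I+\Delta).$$

Optimizing over $\theta$ gives

$$\mathbb E_\rho\mathbb Ea_x^2\le6\,\Psi(\Sigma_\rho;I).\tag{6}$$

Apply Lemma 2(b) with $c(x)=\mathbb Ea_x^2/6$. $\square$

### A.4 Proof of Theorem 1

We first allow any $q$. Fix $x$, and put

$$L=L_x,\qquad \bar L=\min\{L,e^\varepsilon\},\qquad L'=\prod_t\Lambda(u_t^x,\zeta_t).$$

The $t$-th factor of $L'$ is $\mathcal G_t$-measurable and has conditional mean one given $\mathcal G_{t-1}$. Hence $\mathbb E[L'\mid R,Y]=1$. For every test $\phi=\phi(R,Y)\in[0,1]$,

$$\mathbb E_P\phi=\mathbb E[L'\phi],\qquad \mathbb E_{Q_x}\phi=\mathbb E[L\phi]\le\delta+\mathbb E[\bar L\phi].$$

Since $\bar L\le L$, we have $\bar L-L'\le\bar L(1-L'/L)\le\bar L\log(L/L')$. Thus

$$\mathbb E[\bar L\phi]-\mathbb E_P\phi\le\mathbb E\big[\bar L\phi\log(L/L')\big].\tag{7}$$

Now let $q=1$. Then $\log(L/L')=a_x$, and Proposition 2 gives $\|a_x\|_2\le\nu(x)$. Write $y^2=\mathbb E[\bar L\phi]\le1$. Since $(\bar L\phi)^2\le e^\varepsilon\bar L\phi$, Cauchy–Schwarz turns (7) into

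$$y^2-\mathbb E_P\phi\le y\,e^{\varepsilon/2}\nu(x).$$

Using $y\le1$ gives $\mathrm{Adv}(x)\le\delta+e^{\varepsilon/2}\nu(x)$. If $\mathbb E_P\phi\le\alpha$, the same inequality forces $y\le\sqrt\alpha+e^{\varepsilon/2}\nu(x)$, which gives the tradeoff bound.

Finally, (7) also holds with $L$ in place of $\bar L$. Each factor of $L$ has conditional second moment at most $e^{1/\sigma^2}$, so $\|L\|_2\le e^{\mu^2/2}$. This gives $\mathrm{Adv}(x)\le e^{\mu^2/2}\nu(x)$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

For $q=1$, Theorem 2 follows from Theorem 1. Assume $q<1$. For $|u|\le1/\sigma$, define

$$f(y)=\log\Lambda(u,y)-q\langle u,y\rangle,\qquad \pi(y)=\frac{q\,e^{\langle u,y\rangle-|u|^2/2}}{\Lambda(u,y)} .$$

The function $f$ is convex, with $\nabla f=(\pi-q)u$. Given an orthogonal projection $\Pi$, let a bar denote averaging over its range: $\bar f(y)=\mathbb Ef(\Pi^\perp y+\Pi G)$, and likewise for $\bar\pi$. Then $\bar f$ is convex, with $\nabla\bar f=(\bar\pi-q)\Pi^\perp u$.

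**Lemma 3** (One subsampled step). *With all functions evaluated at $G$,*

$$\mathbb E(f-\bar f)=0,\qquad \mathbb E(f-\bar f)^2\le rq^2|\Pi u|^2,\qquad \mathbb E\big[\Lambda\,(\bar\pi-q)^2\big]\le2rq^2 .$$

*Proof.* The first claim is immediate. Put $X=e^{\langle u,G\rangle-|u|^2/2}$. Then $\mathbb EX=1$ and $\mathbb EX^2=\mathbb EX^{-1}=e^{|u|^2}$. Convexity gives $1/\Lambda\le1-q+q/X$, and hence $\mathbb E[(X-1)^2/\Lambda]\le e^{|u|^2}-1$. Since $\pi-q=q(1-q)(X-1)/\Lambda$ and $\Lambda\ge1-q$,

$$\mathbb E[\Lambda(\pi-q)^2]\le(1-q)rq^2,\qquad \mathbb E(\pi-q)^2\le rq^2 .\tag{8}$$

The second claim follows from (8) and the Poincaré inequality, applied conditionally on $\Pi^\perp G$.

For the third, write $X=X_0X_1$, where $X_0$ and $X_1$ are the independent mean-one exponentials associated with $\Pi^\perp u$ and $\Pi u$. The function $\chi(s)=qs/(1-q+qs)$ is increasing and concave. So $\bar\pi=\mathbb E[\chi(X_0X_1)\mid X_0]$ is increasing in $X_0$, and $\bar\pi\le\chi(X_0)$. By conditioning on $X_0$, we may replace $\Lambda$ by $\Lambda_0=1-q+qX_0$.

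Applying (8) to $\Pi^\perp u$ gives

$$\mathbb E[\Lambda_0(\bar\pi-q)_+^2]\le\mathbb E[\Lambda_0(\chi(X_0)-q)^2]\le rq^2 .$$

Next, $\Lambda_0$ increases with $X_0$ while $(q-\bar\pi)_+^2$ decreases, so their covariance is nonpositive. With Jensen's inequality this gives

$$\mathbb E[\Lambda_0(q-\bar\pi)_+^2]\le\mathbb E(\bar\pi-q)^2\le\mathbb E(\pi-q)^2\le rq^2 .$$

Add the two bounds. $\square$

Fix a finitely supported $\rho$ and numbers $\theta_t>0$. Let $\Pi_t$ be the spectral projection of $\Sigma_{t,\rho}$ for eigenvalues above $2\theta_t$. It is $\mathcal F_{t-1}$-measurable, and $\operatorname{tr}\Pi_t\Sigma_{t,\rho}\le2\operatorname{tr}(\Sigma_{t,\rho}-\theta_t)_+$. Put

$$\Theta=\sum_t\theta_t,\qquad \Delta=\sum_t\mathbb E\operatorname{tr}(\Sigma_{t,\rho}-\theta_t)_+ .$$

For each $x$, define $f_t,\bar f_t,\bar\pi_t$ from $u_t^x$ and $\Pi_t$.

*Step 1 (Decomposition).* Set $M_x=\sum_t(f_t-\bar f_t)(\xi_t)$ and $M'_x=\sum_t(f_t-\bar f_t)(\zeta_t)$. Then

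$$\log(L/L')=qa_x+M_x-M_x'+\sum_t\big(\bar f_t(\xi_t)-\bar f_t(\zeta_t)\big).$$

By convexity, the last sum is at most $\sum_t(\bar\pi_t(\xi_t)-q)\langle\Pi_t^\perp u_t^x,V_t\rangle$. By Cauchy–Schwarz this is at most $H_xN_x$, where

$$H_x^2=\sum_t\theta_t(\bar\pi_t(\xi_t)-q)^2,\qquad N_x^2=\sum_t\theta_t^{-1}\langle\Pi_t^\perp u_t^x,V_t\rangle^2 .$$

*Step 2 (Moments).* The sums $M_x$ and $M'_x$ are martingales for $(\mathcal F_t)$ and $(\mathcal G_t)$ respectively. By Lemma 3, both $\mathbb E_\rho\|M_x\|_2^2$ and $\mathbb E_\rho\|M_x'\|_2^2$ are at most $2rq^2\Delta$.

The choice of $\Pi_t$ gives $\mathbb E_\rho\|N_x\|_2^2\le2\sum_t\mathbb E|V_t|^2\le4I$.

For $H_x$, integrate out the factors of $L$ after step $t$ and apply Lemma 3 conditionally on $\mathcal F_{t-1}$. This gives $\mathbb E[L(\bar\pi_t(\xi_t)-q)^2]\le2rq^2$. Since $\bar L^2\le e^\varepsilon L$, we obtain $\|\bar L\|_2^2\le e^\varepsilon$ and $\|\bar LH_x\|_2^2\le2e^\varepsilon rq^2\Theta$.

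*Step 3 (Conclusion).* By (7) and Cauchy–Schwarz,

$$(\mathrm{Adv}(x)-\delta)_+\le e^{\varepsilon/2}\Big(q\|a_x\|_2+\|M_x\|_2+\|M'_x\|_2+q\sqrt{2r\Theta}\,\|N_x\|_2\Big).$$

Take the $L^2(\rho)$ norm, and use (6) and Step 2:

$$\begin{aligned}\mathbb E_\rho(\mathrm{Adv}-\delta)_+^2&\le e^\varepsilon q^2\Big(\sqrt{6\Psi(\Sigma_\rho;I)}+\sqrt{8r\Delta}+\sqrt{8r\Theta I}\Big)^2\\&\le22\,e^\varepsilon q^2\big(\Psi(\Sigma_\rho;I)+r\Delta+r\Theta I\big).\end{aligned}$$

Optimizing each $\theta_t$ proves (3) for finitely supported $\rho$. Since $\Psi$ is positively homogeneous in $\Sigma$, Lemma 2(b) applies to the families $u^x$ and $\sqrt r\,u_t^x$. This proves Theorem 2.

For general $\rho$, average Theorem 2 and use Lemma 2(a) to get (3). For (4), choose the stated eigenvalue bounds as the values of $\theta$ in (1). On the exceptional event use $\operatorname{tr}\Sigma_\rho\le\mu^2$ and $\operatorname{tr}\Sigma_{t,\rho}\le1/\sigma^2$. $\square$

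### A.6 Proofs of Proposition 3 and Theorem 3

Proposition 3 follows from the identity

$$m\kappa=\mathbb E\,\mathrm{KL}(p_{w_T}^{\otimes m}\|p_{\rm ref}^{\otimes m})=I+\mathbb E\,\mathrm{KL}(P_{Y\mid R}\|p_{\rm ref}^{\otimes m}).$$

We turn to Theorem 3. The law $p_w$ depends only on $(WW^\top,v)$. It therefore suffices to treat the release $Y=(W_TW_T^\top,v_T)$.

*Step 1 (Reserving noise).* Split the last noise vector into two independent halves of equal variance. Then $w_T=w'+\tau G$, where $\tau=\eta\sigma C/\sqrt2$ and $w'=(W',v')$ is the output of a run whose last noise multiplier is $\sigma/\sqrt2$. Regard $\tau G$ as part of the release kernel.

The new run has the form (2), with $u_T^x$ multiplied by $\sqrt2$. Theorem 2 applies with $\sigma/\sqrt2$ in place of $\sigma$, so $1+r\le e^{2/\sigma^2}$.

*Step 2 (Information).* Write $W'=[H\ \ 0]\,O$, where $H=(W'W'^\top)^{1/2}$ and $O$ is orthogonal. By rotation invariance of $G$, the conditional law of $Y$ is unchanged if $W'$ is replaced by $[H\ \ 0]$. So $Y$ can be simulated from $(H,v')+\tau G'$, where $G'$ is standard Gaussian in dimension $k^2+p_0$.

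Since $|(H,v')|=|w'|$, the capacity bound for a Gaussian channel gives

$$I\le\tfrac12(k^2+p_0)\log\big(1+\mathbb E|w'|^2/\tau^2\big).$$

Summing the updates gives $\mathbb E|w'|^2\le3\big(\mathbb E|w_0|^2+(\eta TnC)^2+(\eta\sigma C)^2Tp\big)=M\tau^2$.

*Step 3 (Spectrum).* The $W$-block of $g_t(x)$ is $c\,z_x^\top/|z_x|$ for some vector $c$ with $|c|\le C$. For a matrix $F$ of unit Frobenius norm, its inner product with this block has second moment under $\rho$ at most

$$C^2\,\mathbb E_\rho\frac{|Fz_x|^2}{|z_x|^2}\le\frac{C^2\gamma}d .$$

So, for the $W$-blocks of the vectors $u_t^x$, the top eigenvalues of the step matrices sum to at most $\gamma(T+1)/(\sigma^2d)$. The same number bounds the top eigenvalue of their path kernel, which is the sum of the step kernels. Splitting each vector into its two blocks shows that

$$\mathbb E_\rho\mathbb E|\Pi_Su^x|^2\quad\text{and}\quad\sum_t\mathbb E_\rho\mathbb E|\Pi_{S_t}u_t^x|^2$$

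are each at most $2(T+1)\sigma^{-2}(\gamma I/d+\beta)$. Substitute into Theorem 2. $\square$

### A.7 Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $\Gamma=\mathbb E\Pi_S$, and use the generator $f_w(z)=\sqrt{2\Gamma/m}\;w+z$ with $z\sim\mathcal N(0,\mathrm{Id})$. Under $D$, the vector $w$ is standard Gaussian. With reference $\mathcal N(0,\mathrm{Id})$, we get $m\kappa=\operatorname{tr}\Gamma=\mathbb E\dim S$.

The sum of the samples divided by $\sqrt m$ is Gaussian with covariance $\mathrm{Id}+2\Gamma$. Adding $x$ shifts its mean by $-\sqrt{2\Gamma}\,u^x$. The standardized shift $s_x$ satisfies

$$s_x^2=\langle u^x,2\Gamma(\mathrm{Id}+2\Gamma)^{-1}u^x\rangle\in\big[\tfrac23\langle u^x,\Gamma u^x\rangle,\ 1\big].$$

By concavity, $\mathrm{Adv}(x)\ge2\Phi(s_x/2)-1\ge0.38\,s_x$. The first claim follows because $\frac23(0.38)^2>\frac1{11}$. The second follows from Lemma 2(a) and Theorem 1, since $6e<17$. $\square$

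**Proof of Theorem 5.** Put $s=\sqrt{2\log(d/b)}\to\infty$.

For the upper bound, take $\varepsilon=s^2/2-3\log s$, so that $e^\varepsilon b/d=s^{-3}$. In Theorem 1 we have $\mathbb E_\rho\nu^2\le6\mu^2b/d$. With the facts in §3.2,

$$\mathbb E_\rho\mathrm{Adv}\le\Phi\Big(\frac{\mu^2-s^2}{2\mu}+\frac{3\log s}\mu\Big)+\sqrt{\frac{6\mu^2}{s^3}}\longrightarrow\Phi(c).$$

For the lower bound, take $T=1$, $p=d$ and $u^x=\mu e_x$, with $\rho$ uniform on $\{1,\dots,d\}$. Then $\Sigma_\rho=(\mu^2/d)\,\mathrm{Id}$. Release the $d$ indicators that the coordinates of $\xi_1$ exceed $\tau=\sqrt{s^2+6\log s}$.

Under $D$, each indicator equals one with probability at most $e^{-\tau^2/2}=bs^{-3}/d$. Binary entropy is increasing on $[0,1/2]$ and is at most $y(1+\log(1/y))$ at $y$. So for large $s$,

$$I\le bs^{-3}(1+\tau^2/2)\le b .$$

The test that reads indicator $x$ has advantage $\Phi(\mu-\tau)-\Phi(-\tau)$. This tends to $\Phi(c)$, since $\tau-s\to0$. $\square$

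**Proof of Proposition 4.** (a) Take $p=\sigma=C=1$ and $q=T^{-1/2}$. Let $\rho$ be uniform on $\{-1,1\}^T$, with $g_t(x)=x_t$. Release $Y=\mathbf 1\{\sum_t\xi_t^2>T\}$. Then $I\le\log2$ and $\Sigma_\rho=\mathrm{Id}$, so $q^2\Psi(\Sigma_\rho;I)\to0$ as $T\to\infty$.

We have $\mathbb EL_x^2=(1+q^2(e-1))^T\le e^{e-1}$. Since $(L-a)_+\le L^2/(4a)$ for $a>0$, Assumption 1 holds with $(\varepsilon,\delta)=(3,0.1)$.

By Lyapunov's central limit theorem, $(\sum_t\xi_t^2-T)/\sqrt{2T}$ tends in law to $\mathcal N(0,1)$ without $x$ and to $\mathcal N(1/\sqrt2,1)$ with $x$. Its law is the same for every $x$. So the advantage tends to $\Phi(1/\sqrt2)-1/2>1/4$, and the left side of (3) does not tend to zero.

(b) Let the records be the nonzero elements of $\mathbb F_2^k$, and let $s$ be the sum of the dataset. If $s=0$, output a uniform $y\in\mathbb F_2^k$. Otherwise, output $y$ with density $1+\frac12(-1)^{\langle s,y\rangle}$ relative to the uniform law. All densities lie in $[1/2,3/2]$, so the mechanism is $(\log3)$-DP.

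For $D=\emptyset$, the centered likelihood ratios are $\frac12(-1)^{\langle x,y\rangle}$. They are orthogonal, have equal variance, and each gives total variation distance $1/4$. $\square$

## B LIMITATIONS

The subspaces in Theorems 1 and 2 come from a minimax argument, so they do not identify which records are exposed. The averaged bounds are explicit. Using them as a certificate still requires valid bounds on the spectrum and on $I$, and we have not measured these on deployed models.

The bounds give no gain once $I$ exceeds the effective dimension. The lower bounds show optimality in terms of the kernel and $I$, and a particular generator may leak much less.

Finally, one release must serve all candidates. An attacker who chooses different prompts for each target faces a different subspace each time, and the averaged bounds do not cover that attack.
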